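\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bigO}{\mathcal O}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\normF}[1]{\left\|#1\right\|_F}
\newcommand{\dotP}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{One Inequality, Four Rates:\\ A Short Convergence Proof for NAMO and NAMO-D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimizers NAMO and NAMO-D multiply Muon's orthogonalized momentum by an
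Adam-type scalar and by a clamped diagonal matrix, respectively. Zhang, Liu and
Schaeffer gave deterministic and stochastic convergence rates for both, using
four separate proofs. We derive all four rates from one finite-time inequality,
under the same assumptions. Bias correction and clamping enter only through a
two-sided bound on the stepsize. Completing a square then removes the adaptive
denominator before any expectation is taken, and what remains is linear in the
gradient norm. The proof is self-contained and uses one lemma. It also repairs
a step in the original analysis of NAMO-D, where a factor proportional to the
number of columns is missing. An example shows that this factor is necessary.
\end{abstract}

\section{Introduction}
Many stochastic optimizers compute the direction and the length of a step from
the same noisy gradients. This complicates their analysis. The stepsize is
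correlated with the direction and can be arbitrarily small, so a small decrease
in the loss need not mean a small gradient. In this paper, we show that for two
recent optimizers an elementary inequality resolves this difficulty.

Adam \citep{kingma} keeps exponential moving averages $m_t$ and $v_t$ of the
stochastic gradient and its entrywise square. Up to bias correction, it moves
along $-m_t/(\sqrt{v_t}+\epsilon)$. Muon \citep{jordan} acts on a matrix of
parameters. It keeps a momentum matrix $M_t$, with reduced singular value
decomposition $M_t=U\Sigma V^T$, and updates by:
\[
\Theta_t=\Theta_{t-1}-\eta\Orth(M_t),\qquad \Orth(M_t):=UV^T.
\]
\citet{namo} combine the two. Their algorithm NAMO scales Muon's step by an
Adam-type ratio of norms. Its extension NAMO-D uses one ratio per column and
clamps the ratios toward their mean. For both algorithms, their Theorems~3--6
bound the average gradient norm over $T$ iterations by $\bigO(T^{-1/2})$ when
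gradients are exact, and by
\[
\bigO\left(T^{-1/4}+\sqrt\sigma\,b^{-1/4}T^{-1/8}\right)
\]
in expectation when gradients have variance at most $\sigma^2/b$.
We give one short proof of all four statements.

\subsection{Related work}
The closest work is \citet{namo}, which contains the only earlier analysis of
these algorithms that we know of. We keep its general plan of combining a
descent inequality with estimates of the two moments. Three ingredients also
come from it and are proved again here: the upper bound on the stepsize
(Lemma~7 there), the trace inequality for diagonal scaling (Lemma~11), and the
use of Minkowski's inequality on the second moment (Appendix~C, Step~4).

Our estimate of the momentum error is the recursion that \citet{cutkosky} use
for normalized SGD, which is now standard for Muon \citep{lihong,kovalev}.
\citet{ward} separate an adaptive denominator from the gradient by H\"older's
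inequality, and \citet{namo} do so by Cauchy--Schwarz. The square that we
complete is the familiar pointwise form of this device.

Several other analyses are similar in spirit. \citet{peng} treat Adam as sign
descent with a bounded random stepsize. They omit bias correction, and their
rates depend on a positive lower bound for that stepsize or its mean.
\citet{kimfan} combine a momentum error estimate with a bound on the average
denominator for Adam with a coordinatewise $\epsilon$. \citet{gratton} and
\citet{yuan} analyze orthogonalized updates with AdaGrad-type stepsizes, which
differ from the exponentially averaged stepsizes considered here.

\subsection{Contributions and Organization}
The original analysis consists of five lemmata, a cited descent lemma, and four
proofs of six steps each. We replace it with one lemma and one proof, by means
of three observations.
\begin{itemize}
\item \emph{Bias correction is bounded below by a constant.} We can therefore
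work with the uncorrected moments, whose weights do not depend on time. The
sums of $(1-\mu^t)^{-1}$ and $(1-\mu^t)^{-1/2}$, and the two integral
comparisons that estimate them, no longer arise.
\item \emph{Every stepsize of NAMO-D is at least a fixed multiple of the NAMO
stepsize computed from the same gradients.} The diagonal method therefore needs
no analysis of its own.
\item \emph{The progress of a step has a linear lower bound with a free
parameter.} This replaces both the surrogate function of the deterministic
proofs and the quadratic inequality of the stochastic proofs. The two rates
correspond to two values of the parameter.
\end{itemize}

Section~\ref{sec:alg} recalls the algorithms and assumptions.
Section~\ref{sec:analysis} states the finite-time bound and deduces the rates,
and Appendices~\ref{app:lemma}--\ref{app:proof} prove the bound in full.
Section~\ref{sec:example} examines the effect of clamping on the constants, and
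Section~\ref{sec:conclude} closes with an open question.

\section{The Optimization Algorithms: NAMO and NAMO-D}\label{sec:alg}
The goal is to minimize a differentiable loss $\cL:\R^{m\times n}\to\R$ from a
fixed starting point $\Theta_0$, where
$\Delta:=\cL(\Theta_0)-\inf\cL<\infty$. We write $\norm{\cdot}_2$,
$\normF{\cdot}$ and $\norm{\cdot}_*$ for the spectral, Frobenius and nuclear
norms. With $\dotP XY:=\Tr(X^TY)$ and $r:=\min\{m,n\}$, they satisfy:
\[
|\dotP XY|\le\norm X_*\norm Y_2,\qquad
\normF X\le\norm X_*\le\sqrt r\,\normF X.
\]

\begin{assum}\label{as:smooth}
There is $L>0$ such that
$\norm{\nabla\cL(\Theta)-\nabla\cL(\Theta')}_*\le L\norm{\Theta-\Theta'}_2$
for all $\Theta,\Theta'$.
\end{assum}

\begin{assum}\label{as:noise}
With batch size $b\ge1$, the stochastic gradients $G_t$ satisfy:
\[
\E[G_t\mid G_1,\dots,G_{t-1}]=\nabla\cL(\Theta_{t-1}),\qquad
\E\normF{G_t-\nabla\cL(\Theta_{t-1})}^2\le\sigma^2/b.
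\]
\end{assum}

These are the assumptions of \citet{namo}. We have made explicit the finiteness
of $\Delta$ and the conditioning on the past, both of which their proofs use.
Exact gradients correspond to $\sigma=0$.

Algorithm~\ref{alg} lists the two methods together. The $j$-th column of a
matrix $X$ is denoted by $X^j$, and its Euclidean norm by $\|X^j\|$. As in the
original theorems, orthogonalization is exact. We set $\Orth(0):=0$.

\begin{algorithm}[ht]
\caption{NAMO and NAMO-D \citep{namo}}\label{alg}
\begin{algorithmic}[1]
\Require $\Theta_0$, $\eta>0$, $\epsilon>0$, $0\le\mu_1\le\mu_2<1$, and for
NAMO-D a constant $c\in(0,1]$
\State $M_0\gets0$, and $v_0^j\gets0$ for $j=1,\dots,n$
\For{$t=1,\dots,T$}
\State Draw a stochastic gradient $G_t$ at $\Theta_{t-1}$
\State $M_t\gets\mu_1M_{t-1}+(1-\mu_1)G_t$, \quad $O_t\gets\Orth(M_t)$
\State $v_t^j\gets\mu_2v_{t-1}^j+(1-\mu_2)\|G_t^j\|^2$ for each $j$, \quad
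$v_t\gets\sum_jv_t^j$
\State $\gamma_t\gets\sqrt{1-\mu_2^t}\,/\,(1-\mu_1^t)$
\Comment{bias correction}
\If{NAMO}
\State $\alpha_t\gets\gamma_t\normF{M_t}/(\sqrt{v_t}+\epsilon)$, \quad
$D_t\gets\alpha_tI_n$
\Else
\State $d_t^j\gets\gamma_t\|M_t^j\|/\big((v_t^j)^{1/2}+\epsilon\big)$ for each
$j$, \quad $\bar d_t\gets\frac1n\sum_jd_t^j$
\State $D_t\gets\diag\big(\min\{\max\{d_t^j,\,c\bar d_t\},\,\bar d_t/c\}\big)_{j=1}^n$
\Comment{clamping}
\EndIf
\State $\Theta_t\gets\Theta_{t-1}-\eta O_tD_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
Section~\ref{sec:bound} gives a bound valid for all hyperparameters allowed in
Algorithm~\ref{alg}, and Section~\ref{sec:rates} specializes it. Throughout, we
use the constants:
\[
p_i:=1-\mu_i,\qquad K:=\sqrt{\frac{p_1}{p_2}},\qquad \delta:=LK\eta,\qquad
\sigma_b:=\frac{\sigma}{\sqrt b},\qquad
\kappa:=\begin{cases}K&\text{for NAMO},\\ nK/c&\text{for NAMO-D},\end{cases}
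\]
and the abbreviations $g_t:=\nabla\cL(\Theta_{t-1})$ and
$s_t:=\sqrt{v_t}+\epsilon$.

\subsection{A common bound}\label{sec:bound}
The two algorithms enter the following theorem only through $\kappa$.

\begin{thm}[Finite-time bound]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold, let $T\ge1$, and define:
\[
R:=\frac{\sqrt{2L\Delta}}{p_1T}+\frac{\delta}{p_1}+\sigma_b\sqrt{rp_1},\qquad
B:=\sigma_b+\frac{\sqrt2\,\delta}{p_2}+\epsilon,\qquad
A:=\kappa\left(\frac{\Delta}{\eta T}+KR+\frac{K\delta}{2}\right).
\]
Then for every $\lambda\in(0,1]$, both NAMO and NAMO-D satisfy:
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\normF{\nabla\cL(\Theta_{t-1})}\le 2R+\lambda B+\frac A\lambda.
\end{equation}
\end{thm}

\paragraph{Proof sketch.}
Expanding $(\normF{M_t}-\lambda s_t)^2\ge0$ gives, on every sample path:
\[
2\normF{g_t}\le2\norm{M_t-g_t}_*+\lambda s_t+\frac1\lambda\cdot\frac{\normF{M_t}^2}{s_t}.
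\]
By Lemma~\ref{lem:step}, the stepsizes lie between $\normF{M_t}/(\kappa s_t)$
and $K$. The upper bound makes the gradient move slowly. On average,
$\norm{M_t-g_t}_*$ is then at most $R$, and $s_t$ is at most $\normF{g_t}+B$
(Steps 1--2). The lower bound lets us charge $\normF{M_t}^2/s_t$ to the decrease
of the loss, so its average is at most $A$ (Step 3). The term
$\lambda\normF{g_t}$ is absorbed on the left (Step 4).
Appendix~\ref{app:proof} gives the details.

\subsection{Analysis of NAMO and NAMO-D}\label{sec:rates}
We read the asymptotic conditions of \citet{namo} as their proofs require.
Conditions on $\eta$ are two-sided, since their bounds also contain
$\Delta/(\eta T)$, and constant momentum coefficients stay bounded away from
$1$. The constants in the conclusions are independent of $T$ and $b$. They may
depend on $L$, $\Delta$, the dimensions, the constants in the hypotheses, and
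an upper bound on $\sigma$, as they do in the original proofs.

\begin{thm}[NAMO and NAMO-D in the deterministic case]\label{thm:det}
Let Assumption~\ref{as:smooth} hold and let the gradients be exact. Take
$\eta=\Theta(T^{-1/2})$, $0\le\mu_1\le\mu_2<1$ with $1-\mu_1=\Theta(1)$ and
$1-\mu_2=\Theta(1)$, $\epsilon=\bigO(T^{-1/2})$, and $c=\Theta(1)$. Then both
algorithms satisfy:
\[
\frac1T\sum_{t=1}^T\normF{\nabla\cL(\Theta_{t-1})}=\bigO\left(T^{-1/2}\right).
\]
\end{thm}
\begin{proof}
Here $\sigma_b=0$ and $K,\kappa=\bigO(1)$, so $R$, $B$ and $A$ are all
$\bigO(T^{-1/2})$. Put $\lambda=1$ in \eqref{eq:main}.
\end{proof}

This gives Theorems~3 and~5 of \citet{namo}. For NAMO, the constant does not
depend on the dimensions.

\begin{thm}[NAMO and NAMO-D in the stochastic case]\label{thm:sto}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold. Take
$\eta=\Theta(T^{-3/4})$, $0\le\mu_1\le\mu_2<1$ with $1-\mu_1=\Theta(T^{-1/2})$
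and $1-\mu_2=\Theta(T^{-1/2})$, $\epsilon=\bigO(T^{-1/4})$, and $c=\Theta(1)$.
Then both algorithms satisfy:
\[
\frac1T\sum_{t=1}^T\E\normF{\nabla\cL(\Theta_{t-1})}
=\bigO\left(T^{-1/4}+\sqrt\sigma\,b^{-1/4}T^{-1/8}\right).
\]
\end{thm}
\begin{proof}
Again $K,\kappa=\bigO(1)$. The quantities $1/(p_1T)$, $\delta/p_i$,
$\sqrt{p_1}$ and $1/(\eta T)$ are all $\bigO(T^{-1/4})$. Hence
$R,A=\bigO(T^{-1/4})$ and $B=\sigma_b+\bigO(T^{-1/4})$. Put
$\lambda=(1+\sqrt{\sigma_b}\,T^{1/8})^{-1}$ in \eqref{eq:main}. Then
$\lambda\sigma_b\le\sqrt{\sigma_b}\,T^{-1/8}$ and
$A/\lambda=\bigO(T^{-1/4}+\sqrt{\sigma_b}\,T^{-1/8})$.
\end{proof}

This gives Theorems~4 and~6 of \citet{namo}, which impose the stronger condition
$\epsilon=\bigO(T^{-1/2})$. In particular, the rate is $\bigO(T^{-1/4})$ once
$b=\Omega(\sigma^2\sqrt T)$. Since $\lambda$ appears only in the analysis, the
algorithms need no knowledge of $\sigma$.

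\section{An Example on Clamping}\label{sec:example}
For NAMO-D, our constant $\kappa$ carries a factor $n$ that has no counterpart
in the explicit bounds of \citet[Appendices D--E]{namo}. The following example,
which our proofs do not use, shows that the factor cannot be removed.

Let $m=1$, $\cL(\Theta)=\frac12(\Theta^1)^2$ and $\Theta_0=(1,0,\dots,0)$, with
exact gradients. Then $L=r=1$ and $\Delta=\frac12$ for every $n$. Only the first
column of $M_t$ can be nonzero, so $\bar d_t=d_t^1/n$. By the clamping rule and
Lemma~\ref{lem:step}:
\[
\norm{D_t}_2\le\frac{d_t^1}{cn}\le\frac K{cn}.
\]
The first entry of the iterate thus moves by at most $h:=K\eta/(cn)$ per step.
So $\normF{g_t}\ge\frac12$ whenever $t\le1+1/(2h)$, and for every $\epsilon>0$:
\[
\frac1T\sum_{t=1}^T\normF{g_t}\ge\min\left\{\frac12,\ \frac{cn}{4K\eta T}\right\}.
\]
For large $T$, this is of order $nT^{-1/2}$ with the parameters of
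Theorem~\ref{thm:det}, and of order $nT^{-1/4}$ with those of
Theorem~\ref{thm:sto}. Both orders match \eqref{eq:main}.

The discrepancy comes from Step~5 of those two appendices. That step uses the
inequality $\norm{D_t}_2\ge\gamma_t\normF{M_t}/(\sqrt{v_t}+n\epsilon)$, which
holds before clamping but can fail after it. In our example at $t=1$, as
$\epsilon\to0$, the right side tends to $1$ while the left side is at most
$1/(cn)$. The rates stated by \citet{namo} remain correct for each fixed $n$,
by Theorems~\ref{thm:det}--\ref{thm:sto}.

\section{Conclusions and Future Work}\label{sec:conclude}
The four convergence theorems for NAMO and NAMO-D follow from one inequality.
Its proof uses nothing about the diagonal matrix $D_t$ except an upper and a
lower bound on its entries. It therefore applies to any other scaling rule,
computed from the observed gradients, that obeys the same bounds. It would be
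useful to know which conditions on the spread of the gradient across columns
remove the factor $n$ for NAMO-D.

\appendix
\section{A Useful Lemma}\label{app:lemma}
This lemma is the only part of the proof that involves bias correction or
clamping. Sums over $k$ run from $0$ to $t-1$ unless indicated otherwise, and
$0^0=1$. In this notation:
\[
M_t=\sum_kp_1\mu_1^kG_{t-k},\qquad
v_t=\sum_kp_2\mu_2^k\normF{G_{t-k}}^2,\qquad
\sum_kp_i\mu_i^k=1-\mu_i^t.
\]

\begin{lem}\label{lem:step}
For both algorithms, and for all $t$ and $j$:
\[
\frac{\normF{M_t}}{\kappa s_t}\le[D_t]_{jj}\le K.
\]
For NAMO-D, the unclamped ratios also satisfy $d_t^j\le K$.
\end{lem}
\begin{proof}
Since $\mu_1\le\mu_2$, we have:
\[
1\ \ge\ (1-\mu_1^t)\gamma_t^2=\frac{1-\mu_2^t}{1-\mu_1^t}
=\frac{p_2\sum_k\mu_2^k}{p_1\sum_k\mu_1^k}\ \ge\ \frac1{K^2}.
\]
The right inequality gives $\gamma_t\ge1/K$. The left one, with Cauchy--Schwarz
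and $p_1\mu_1^k\le K^2p_2\mu_2^k$, gives:
\begin{equation}\label{eq:cs}
\gamma_t^2\normF{M_t}^2
\le\gamma_t^2(1-\mu_1^t)\sum_kp_1\mu_1^k\normF{G_{t-k}}^2\le K^2v_t.
\end{equation}
These two facts prove the claim for NAMO.

For NAMO-D, the computation \eqref{eq:cs} applied to one column gives
$d_t^j\le K$. Hence $[D_t]_{jj}\le\max\{d_t^j,c\bar d_t\}\le K$. In the other
direction, $c\le1$ and $v_t^i\le v_t$ give:
\[
[D_t]_{jj}\ge c\bar d_t\ge\frac{c\gamma_t}{ns_t}\sum_{i=1}^n\|M_t^i\|
\ge\frac{c\normF{M_t}}{nKs_t}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\begin{proof}
Write $\xi_t:=G_t-g_t$, $e_t:=\norm{M_t-g_t}_*$ and $P_t:=\normF{M_t}^2/s_t$,
and set $g_0:=g_1$. For a random sequence $x_t$, let
$\mathbb A[x_t]:=\frac1T\sum_{t=1}^T\E x_t$. Lemma~\ref{lem:step} gives
$\norm{O_tD_t}_2\le K$, so by Assumption~\ref{as:smooth}:
\begin{equation}\label{eq:slow}
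\norm{g_t-g_{t-1}}_*\le\delta\qquad(t\ge1).
\end{equation}
It also shows that the iterates up to time $T$ stay in a fixed bounded set and
that $P_t\le\kappa K\normF{M_t}$, so all expectations below are finite.
Integrating Assumption~\ref{as:smooth} along a segment gives:
\begin{equation}\label{eq:descent}
\cL(\Theta-X)\le\cL(\Theta)-\dotP{\nabla\cL(\Theta)}{X}+\tfrac L2\norm X_2^2.
\end{equation}
With $\Theta=\Theta_0$ and $X=\norm{g_1}_*\Orth(g_1)/L$, this yields
$\norm{g_1}_*\le\sqrt{2L\Delta}$.

\textbf{Step 1: Bounding the momentum error.}
Unrolling the identity
$M_t-g_t=\mu_1(M_{t-1}-g_{t-1})+\mu_1(g_{t-1}-g_t)+p_1\xi_t$ gives:
\[
M_t-g_t=-\mu_1^tg_1+\sum_k\mu_1^{k+1}(g_{t-k-1}-g_{t-k})+p_1\sum_k\mu_1^k\xi_{t-k}.
\]
By Assumption~\ref{as:noise}, $\E\dotP{\xi_t}{\xi_\tau}=0$ for $t\ne\tau$. The
last term therefore has expected squared Frobenius norm at most
$p_1^2\sigma_b^2/(1-\mu_1^2)\le p_1\sigma_b^2$, and hence expected nuclear norm
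at most $\sigma_b\sqrt{rp_1}$. Applying \eqref{eq:slow} to the middle term, we
obtain:
\begin{equation}\label{eq:R}
\E e_t\le\mu_1^t\sqrt{2L\Delta}+\frac\delta{p_1}+\sigma_b\sqrt{rp_1},
\qquad\text{so}\qquad \mathbb A[e_t]\le R.
\end{equation}

\textbf{Step 2: Bounding the denominator.}
By \eqref{eq:slow}, $\normF{G_{t-k}}\le\normF{g_t}+k\delta+\normF{\xi_{t-k}}$.
The weights $p_2\mu_2^k$ sum to at most $1$, so Minkowski's inequality gives:
\[
\sqrt{v_t}\le\normF{g_t}+\delta\Big(\sum_kp_2\mu_2^kk^2\Big)^{1/2}
+\Big(\sum_kp_2\mu_2^k\normF{\xi_{t-k}}^2\Big)^{1/2}.
\]
Here $\sum_{k=0}^\infty p_2\mu_2^kk^2=\mu_2(1+\mu_2)/p_2^2\le2/p_2^2$. By
Jensen's inequality, the last term has expectation at most $\sigma_b$. Thus:
\begin{equation}\label{eq:B}
\mathbb A[s_t]\le\mathbb A[\normF{g_t}]+B.
\end{equation}

\textbf{Step 3: Bounding the progress.}
The matrix $M_t^TO_t=V\Sigma V^T$ is positive semidefinite. Its diagonal entries
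are thus nonnegative, and they sum to $\norm{M_t}_*\ge\normF{M_t}$. By
Lemma~\ref{lem:step}:
\[
\dotP{M_t}{O_tD_t}=\sum_{j=1}^n[M_t^TO_t]_{jj}[D_t]_{jj}\ge\frac{P_t}\kappa,
\qquad\text{so}\qquad
\dotP{g_t}{O_tD_t}\ge\frac{P_t}\kappa-Ke_t.
\]
Now \eqref{eq:descent} with $\Theta=\Theta_{t-1}$ and $X=\eta O_tD_t$ gives:
\[
\frac{P_t}\kappa\le\frac{\cL(\Theta_{t-1})-\cL(\Theta_t)}\eta+Ke_t+\frac{K\delta}2.
\]
The loss differences sum to at most $\Delta$, so by \eqref{eq:R}:
\begin{equation}\label{eq:A}
\mathbb A[P_t]\le A.
\end{equation}

\textbf{Step 4: Completing the square.}
Dividing $(\normF{M_t}-\lambda s_t)^2\ge0$ by $\lambda s_t>0$ gives
$2\normF{M_t}\le\lambda s_t+P_t/\lambda$. Since $\normF{g_t}\le\normF{M_t}+e_t$,
it follows that:
\[
2\normF{g_t}\le2e_t+\lambda s_t+\frac{P_t}\lambda.
\]
Apply $\mathbb A$ and insert \eqref{eq:R}, \eqref{eq:B} and \eqref{eq:A}:
\[
(2-\lambda)\,\mathbb A[\normF{g_t}]\le2R+\lambda B+\frac A\lambda.
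\]
As $2-\lambda\ge1$, this proves \eqref{eq:main}.
\end{proof}

\end{document}
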